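# Memory-efficient High-Accuracy Convex Optimization with Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods store $O(d)$ numbers and need $\mathrm{poly}(1/\varepsilon)$ queries to minimize a Lipschitz convex function of $d$ variables. Cutting-plane methods reduce the dependence on accuracy to $\log(1/\varepsilon)$, but they store a $d\times d$ matrix. We show that this matrix can be replaced by a sketch of almost linear size. For every fixed $\delta>0$, we give a randomized algorithm with $\tilde O(d^{1+\delta}\log(1/\varepsilon))$ bits of memory that finds an $\varepsilon$-minimizer using $(d\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ function evaluations. At accuracy $\varepsilon=d^{-p}$ with $2\le p\le d$, this is $d^{O(\log p)}$ queries, compared with $d^{2p}$ for gradient descent. For convex feasibility, $d^{\Omega(p)}$ queries are known to be necessary in this memory regime. Our result shows that this lower bound does not extend to convex optimization.

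## 1 Introduction

Sketching lets an optimizer work with a short summary of an object that is too large to send or store. Ivkin et al. (2019) applied it to gradients, showing that distributed SGD keeps its convergence rate when workers transmit Count Sketches. That rate is polynomial in $1/\varepsilon$. The standard way to converge faster on a general convex objective is to learn the shape of its level sets, and this shape is described by about $d^2$ numbers.

Can the shape itself be sketched? Or must an optimizer whose state is little larger than the model fall back to a rate like that of gradient descent? This is the high-accuracy end of the memory–query tradeoff posed as an open problem by Woodworth and Srebro (2019).

We prove that the shape can be sketched, at quasi-polynomial cost. No short string describes an arbitrary $d\times d$ matrix, even approximately. However, the matrix we need is determined by the objective, and the objective can be queried again. Our sketch therefore records *where to query*. It consists of a few points, called anchors, and the matrix is regenerated from gradients at fixed random offsets around them. The main work is to find an anchor whose neighborhood reveals many independent directions at once.

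## 2 Related Work

Gradient descent uses $\tilde O(d)$ words and $O(1/\varepsilon^2)$ queries. Cutting-plane methods use $\tilde O(d^2)$ words and $\tilde O(d\log(1/\varepsilon))$ queries. At least $\Omega(d\log(1/\varepsilon))$ bits are always needed (Woodworth and Srebro, 2019).

The closest upper bound is the recursive cutting-plane method of Blanchard, Zhang and Jaillet (2023b). It uses about $(d^2/r)\log(1/\varepsilon)$ bits and $(C(d/r)\log(1/\varepsilon))^r$ queries, so its cost is exponential in the factor of memory saved. Kelner et al. (2022) give low-memory methods for objectives with a few well-separated scales. To our knowledge, no earlier algorithm for general Lipschitz convex functions achieves $d^{o(p)}$ queries at accuracy $d^{-p}$, for large constant $p$, with $d^{2-\Omega(1)}$ memory.

Marsden et al. (2022) proved that optimal query complexity requires superlinear memory. Blanchard, Zhang and Jaillet (2023a), Chen and Peng (2023), and Menart, Nikolov and Shamir (2026) strengthened this. All these query lower bounds are polynomial in $d$.

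Much more is known for *feasibility*, where the algorithm has only a separation oracle for a set containing an unknown $\varepsilon$-ball. Blanchard (2024) shows that, for $\varepsilon\ge e^{-d^{o(1)}}$, a randomized algorithm needs either $d^{1+\delta}$ bits or $d^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ queries. Yu and Blanchard (2026) obtain exponential tradeoffs at high accuracy.

We use several known tools.

- Linear algebra on a matrix that can be reread needs only linear space (Berkowitz, 1984; see also Liu, Nguyen and Yang, 2025).
- Finite differences at random points approximate subgradients (Lee, Sidford and Vempala, 2018).
- The law of a randomly tilted minimizer follows from a change of variables, as in objective perturbation (Chaudhuri, Monteleoni and Sarwate, 2011).
- Squared-determinant distributions can be sampled one point at a time (Hough et al., 2006).

## 3 Preliminaries

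**Model.** Let $f$ be convex and $1$-Lipschitz on the unit Euclidean ball of $\mathbb R^d$, with minimum $f^*$. A query returns $f(x)$ rounded to word precision. Memory counts all work space. As in Marsden et al. (2022), the algorithm also has a read-only random string. Every such algorithm is, in particular, a memory-constrained first-order algorithm.

**Definition 1 (Round norm).** A norm $V$ is *$\kappa$-round* if $|z|/\kappa\le V(z)\le |z|$ for all $z$, where $|\cdot|$ is the Euclidean norm.

**Anchored sketch.** For a $\kappa$-round norm $V$, define the finite-difference gradient
$$\hat g(x)=\kappa^{10}\big(V(x+\kappa^{-10}e_l)-V(x)\big)_{l\le d}.$$
We compute it by a fixed deterministic routine, so recomputation gives identical bits.

A sketch is a list of *anchors* $y\in\mathbb R^d$. Each anchor has an integer weight $\Lambda$ and offsets $w'_1,\dots,w'_n$, which are read from the random string. The sketch represents the matrix
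$$R=I+\sum_{\text{anchors }y}\Lambda\sum_{i=1}^n\hat g(y+w_i')\,\hat g(y+w_i')^\top .$$
We never store $R$. Its entries are recomputed when needed. By Fact 1 in Appendix B, this suffices to apply a matrix $N$ with $NN^\top=R^{-1}$, as well as its inverse and their transposes, in $O(d)$ words.

**Parameters.** Fix an integer $J\ge1$ and a sufficiently large absolute integer $c_0$. Put
$$L=\log_2(1/\varepsilon),\qquad \alpha=c_0^{-(J+1)},\qquad D=\lceil dL/\alpha\rceil,\qquad \rho_0=D^{4/\alpha}.$$
A word has $b=\Theta(\alpha^{-1}\log(D/\varepsilon))$ bits. These values are global. Within a subroutine, $d$ denotes the local dimension, which is at most the original dimension plus one.

## 4 Sketched Rounding

The algorithm has three mutually recursive routines. SOLVE minimizes a function by repeatedly rounding its level sets. ROUND builds a sketch that makes a norm round. ANCHOR finds one point of that sketch by solving a convex problem at much lower precision. The routines never store the matrices $N$, $P$ and $A$. They apply them through sketches and the random string.

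**Algorithm 1: ANCHOR$(V,R,k,\sigma)$**

1. Take a standard Gaussian matrix $G\in\mathbb R^{d\times k}$. Set $P=NG/\|G\|_F$, where $NN^\top=R^{-1}$.
2. Set $\rho=\min(\rho_0,\sigma^{-2})$, $\tau=\sigma^4$, $n=\lceil32k\rho\rceil^2$ and $\theta=\tau^7$.
3. Let $A=\mathrm{ROUND}(V\circ P,\sigma^{-2})$. Draw $\xi$ uniformly from the ball of radius $1/2$ in $\mathbb R^k$. Store $a=(\rho A)^{-\top}\xi$ and discard $A$.
4. Take standard Gaussians $w_1,\dots,w_n\in\mathbb R^d$. Use SOLVE, after rescaling, to find a $\tau^{22}$-minimizer $\hat c$ over $|c|\le\tau^{-2}$ of
$$F(c)=\frac1n\sum_{i=1}^nV(Pc+w_i)+\frac{\tau^3}{2}|c|^2-\langle a,c\rangle .$$
5. Return the anchor $y=P\hat c$ with offsets $w_i'=\cos\theta\,w_i+\sin\theta\,v_i$, where the $v_i$ are fresh standard Gaussians.

**Algorithm 2: ROUND$(V,\kappa)$**, for a $\kappa$-round norm $V$

1. If $\kappa\le\rho_0$, return $I$.
2. Let $K$ be the largest power of two not exceeding $\kappa^\alpha$. Start with the empty sketch, so $R=I$.
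3. For $j=1,\dots,J$, set
$$\sigma_j=K^{-c_0^{J-j}},\qquad k_j=\lfloor d^{1-j/J}\rfloor,\qquad \Lambda_j=\sigma_j^{-c_0}.$$
Repeat $m=\lceil c_1d^{1/J}\log D\rceil$ times: add $\mathrm{ANCHOR}(V,R,k_j,\sigma_j)$ to the sketch with weight $\Lambda_j$. Here $c_1$ is an absolute constant.
4. Set $A=(K/\sqrt d)N$ for the final sketch. Return $A\cdot\mathrm{ROUND}(V\circ A,\kappa^{1-\alpha/2})$.

**Algorithm 3: SOLVE$(f,\varepsilon)$**

1. Normalize $f(0)=0$. Set $q=d+1$, $s=\lceil2\log_2(5/\varepsilon)\rceil$ and $\gamma=2^{-2s-5}$. Start with $\ell=3$ and $p=(0,2)\in\mathbb R^q$. Write
$$\mathcal K_\ell=\{(x,h):|x|\le1,\ f(x)\le h\le\ell\}.$$
2. Let $\varphi$ be the gauge of $\mathcal K_\ell-p$, evaluated by bisection. Set $V(z)=\gamma\max\{\varphi(z),\varphi(-z)\}$ and $A=\gamma\,\mathrm{ROUND}(V,5/\gamma)$.
3. On $Z=\{z:\varphi(Az)\le1,\ |z|\le40q^2\rho_0\}$, maximize each of $\pm z_1,\dots,\pm z_q$ to additive error $1/2$, using Fact 3.
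4. *Move.* If some resulting $z$ has $|z|\ge20q\rho_0$, set $p\leftarrow p+Az/(2q)$.
5. *Cut.* Otherwise, minimize $\langle A^\top e_q,z\rangle/|A^\top e_q|$ on $Z$ to error $1/2$, and put $p'=p+Az$. Set $p\leftarrow(p+p')/2$ and $\ell\leftarrow(\ell+p'_q)/2$.
6. After $s$ cuts or $q(s+4)$ moves, return the first $d$ coordinates of $p$. Until then, go to step 2.

**Theorem 1 (convex, non-smooth).** *There is an absolute constant $C$ such that the following holds for all $d\ge2$, $0<\varepsilon\le1/2$ and integers $J\ge1$. Let $f$ be convex and $1$-Lipschitz on the unit ball, and let $L=\log_2(1/\varepsilon)$.*

1. *With probability at least $9/10$, SOLVE returns a point $x$ with $f(x)\le f^*+\varepsilon$.*
2. *It uses at most $C^J\,d^{1+1/J}\log(d/\varepsilon)\log^2(dL)$ bits of memory.*
3. *It makes at most $(dL)^{C^J\log(2+L/\log d)}$ function evaluations.*

**Remarks**

1. Constant $J$ gives the bounds in the abstract. Taking $J\approx\log\log d$ gives memory $d^{1+o(1)}\tilde O(L)$ and $\exp(\mathrm{polylog}(dL))$ queries.
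2. Take $J=10$ and $\varepsilon=d^{-\log d}$. Optimization then takes $d^{O(\log\log d)}$ queries with $d^{1.1+o(1)}$ bits. By Blanchard (2024), feasibility needs $d^{\Omega(\log d)}$ queries with the same memory.
3. Suppose $f$ is an average of functions held by $W$ workers. A parameter server can run SOLVE by broadcasting each query and collecting one scalar from each worker. The workers keep no optimizer state.
4. Access to a long random string is inessential for query complexity. The rounded oracle is a table on $2^{O(db)}$ points, so there are $2^{2^{O(db)}}$ possible tables. By the sampling argument of Newman (1991), some list of $2^{O(db)}$ strings works for all of them, with a slightly lower success probability. A non-uniform algorithm can store an index into this list in $O(d)$ words.

**Proof Sketch.** Gradients at random points need not reveal the shape of a norm. For example, the gradient of $\max\{|(z_1,\dots,z_{d-1})|,|z_d|\}$ at a Gaussian point almost never involves the last coordinate. A random linear tilt pushes the cloud of offsets to a place where hidden directions become active. The following lemma shows that one such place exposes many directions.

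**Lemma 1 (Anchor lemma).** *Let $V\le|\cdot|$ be a norm on $\mathbb R^d$, let $k\le d$, and let $0<\tau\le1/(200d^2)$. Suppose $Q\in\mathbb R^{d\times k}$ and $M\in\mathbb R^{k\times k}$ satisfy*
$$\|Q\|\le1/\tau,\qquad |t|\le V(Qt)\le\rho|t|\ \text{ for all }t,\qquad 0\prec M\preceq\tau I.$$
*Set $n=\lceil32k\rho\rceil^2$ and $\theta=\tau^7$, and draw $\xi,w_i,w_i'$ as in Algorithm 1. Let*
$$t^*=\arg\min_t\ \frac1n\sum_iV(Qt+w_i)+\frac12t^\top Mt-\langle\xi,t\rangle,\qquad \beta_i=Q^\top\nabla V(Qt^*+w_i').$$
*For every $\lambda>0$, with probability at least $1/120$,*
$$|t^*|\le2\sqrt d\qquad\text{and}\qquad \det\Big(I+\lambda\sum_i\beta_i\beta_i^\top\Big)\ge(1+\lambda\tau^4)^{k/36}.\tag{1}$$

The number of offsets $n$ does not depend on $\tau$. This keeps the sketch cheap to read, even when the informative gradients lie in very thin regions.

A log-determinant argument then shows that one pass of ROUND reduces $\kappa$ to $\kappa^{1-\alpha/2}$. Finding the anchors requires only norms with roundness at most $\sqrt\kappa$. Thus $\log\kappa$ decreases geometrically along every chain of calls. For fixed $J$, the recursion has depth $O(\log L)$, and each layer multiplies the number of queries by a polynomial.

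## 5 Discussion

Almost linear memory does not force a polynomial dependence on $1/\varepsilon$ in convex optimization. The result concerns oracle complexity. Its constants are very large, it needs repeatable high-precision evaluations, and it does not reduce total communication. Our bound is quasi-polynomial. Whether $\mathrm{poly}(d,\log(1/\varepsilon))$ queries are possible with $d^{2-\Omega(1)}$ words remains open.

# Supplementary

## A Proofs

We first show that if a point is sampled in proportion to the curvature along a direction, then a small random perturbation of it is likely to have a visible gradient in that direction.

**Lemma 2.** *Let $U:\mathbb R^d\to\mathbb R$ be smooth, convex and $1$-Lipschitz, with bounded Hessian. Let $w,w'$ be standard Gaussians with correlation $\cos\theta$, where $0<\theta\le\pi/2$. For $e\in\mathbb R^d$ and $\delta>0$, put $h(w)=e^\top\nabla^2U(w)e$. Then*
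$$\mathbb E\big[h(w)\,\mathbf 1\{|\langle\nabla U(w'),e\rangle|<\delta\}\big]\le\tfrac12\mathbb Eh+\delta|e|+2|e|^2(\theta\sqrt d)^{1/2}.$$

*Proof.* Write $w'=\cos\theta\,w+\sin\theta\,v$. Along the arc $\cos r\,w+\sin r\,v$, position and velocity are independent standard Gaussians. By convexity and Gaussian integration by parts,
$$\mathbb E|\nabla U(w)-\nabla U(w')|\le\theta\,\mathbb E\|\nabla^2U\|_F\le\theta\,\mathbb E\Delta U=\theta\,\mathbb E\langle\nabla U(w),w\rangle\le\theta\sqrt d .$$
The second moment of this difference is therefore at most $2\theta\sqrt d$.

Put $\psi=\langle\nabla U,e\rangle$ and $\chi=(\psi-\delta)_+$, so that $\partial_e\chi\ge0$. Define
$$X=\mathbb E[\partial_e\chi(w)\mathbf 1\{\chi(w)>\chi(w')\}],\qquad Y=\mathbb E[\partial_e\chi(w)\mathbf 1\{\chi(w)<\chi(w')\}].$$
Then $X+Y\le\mathbb E\partial_e\chi$. Exchange $w$ and $w'$ in $Y$. This shows that $X-Y$ is the expected derivative of $(\chi(w)-\chi(w'))_+$ in the direction $(e,e)$. Integrating by parts against the joint density and applying Cauchy–Schwarz gives
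$$X-Y=\mathbb E\Big[(\chi(w)-\chi(w'))_+\frac{\langle w+w',e\rangle}{1+\cos\theta}\Big]\le2|e|^2(\theta\sqrt d)^{1/2}.$$
Consequently,
$$\mathbb E[h(w)\mathbf 1\{\psi(w)>\delta,\ |\psi(w')|<\delta\}]\le X\le\tfrac12\mathbb E[h\mathbf 1\{\psi>\delta\}]+|e|^2(\theta\sqrt d)^{1/2}.$$
Replacing $e$ by $-e$ gives the same bound for $\psi(w)<-\delta$.

Finally, let $\psi_0$ be $\psi$ clipped to $[-\delta,\delta]$. Then
$$\mathbb E[h\mathbf 1\{|\psi|\le\delta\}]=\mathbb E\partial_e\psi_0=\mathbb E[\psi_0\langle w,e\rangle]\le\delta|e|.$$
Adding the three bounds proves the lemma. ∎

*Proof of Lemma 1.* First replace $V$ by its convolution with a smooth symmetric mollifier of small radius $\omega$. The new function, still written $V$, is convex and $1$-Lipschitz with bounded Hessian. It satisfies $V(Qt)\ge|t|$ and $|Q^\top\nabla V|\le\rho$. Step 5 removes the smoothing.

**Step 1: a set of good centers.** Let $\bar V(t)=\mathbb EV(Qt+w)$ and $\bar H(t)=\nabla^2\bar V(t)$. By Jensen's inequality $\bar V(t)\ge|t|$, and $\bar V(0)\le\sqrt d$ for small $\omega$. Also $\bar H\succ0$. Indeed, $u^\top\bar Hu=0$ would make $V$ affine along $Qu$, contradicting $V(Qt)\ge|t|$.

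Put $r=\frac12-\frac1{4k}$. Each $\eta$ with $|\eta|\le r$ equals $\nabla\bar V(t)$ for a unique $t=t(\eta)$. Convexity gives $\sqrt d\ge\bar V(t)-|t|/2$, so $|t(\eta)|\le2\sqrt d$.

The Jacobian of $t(\eta)$ is $\bar H^{-1}$. By the divergence theorem, the average of $\operatorname{tr}\bar H^{-1}$ over the ball $|\eta|\le r$ is at most $2\sqrt d\,k/r\le8k\sqrt d$. Define
$$\mathcal T=\{t(\eta):|\eta|\le r,\ \operatorname{tr}\bar H(t(\eta))^{-1}\le16k\sqrt d\}.$$
Let $\upsilon$ be the volume of the ball of radius $1/2$ in $\mathbb R^k$. Markov's inequality and $(2r)^k\ge1/2$ give
$$\int_{\mathcal T}\det\bar H(t)\,dt\ge\upsilon/4,\qquad \bar H(t)\succeq12\tau I\ \text{ on }\mathcal T.\tag{2}$$

**Step 2: change of variables.** For fixed offsets, $t^*=t$ exactly when $\xi$ equals
$$\Xi(t)=Mt+\frac1n\sum_iQ^\top\nabla V(Qt+w_i).$$
The map $\Xi$ is a diffeomorphism of $\mathbb R^k$. Its Jacobian is $M+\frac1n\sum_iH_i$, where $H_i=Q^\top\nabla^2V(Qt+w_i)Q$.

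Write $\mathcal S(t)$ for the determinant inequality in (1), with $t$ in place of $t^*$. Then
$$\Pr[(1)]\ge\frac1\upsilon\int_{\mathcal T}\mathbb E\Big[\det\Big(\frac1n\sum_iH_i\Big)\mathbf 1\{|\Xi(t)|\le\tfrac12\}\,\mathbf 1_{\mathcal S(t)}\Big]dt.\tag{3}$$

Let $a_{i,l}$ be column $l$ of $H_i^{1/2}$, so that $H_i=\sum_la_{i,l}a_{i,l}^\top$. The Cauchy–Binet formula expands $\det\sum_iH_i$ as a sum of squared determinants of $k$ such columns. Keep only the terms that use $k$ distinct indices $i$. By symmetry, the expectation in (3) is at least
$$n^{-k}\binom nk\,\mathbb E\sum_{l_1,\dots,l_k}\det(a_{1,l_1},\dots,a_{k,l_k})^2\,\mathbf 1\{|\Xi(t)|\le\tfrac12\}\,\mathbf 1_{\mathcal S(t)}.\tag{4}$$

**Step 3: the last $n-k$ offsets.** Fix $t\in\mathcal T$. By Chebyshev's inequality, with probability at least $3/4$,
$$\Big|\sum_{i>k}\big(Q^\top\nabla V(Qt+w_i)-\nabla\bar V(t)\big)\Big|\le2\rho\sqrt n .$$
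This event is independent of the first $k$ pairs of offsets. Whatever those pairs are, it implies
$$|\Xi(t)-\nabla\bar V(t)|\le2\tau\sqrt d+\frac{2k\rho}n+\frac{2\rho}{\sqrt n}\le\frac1{4k},$$
and hence $|\Xi(t)|\le1/2$.

**Step 4: the first $k$ offsets.** Abbreviate $a_i=a_{i,l_i}$, and evaluate the $\beta_i$ at $t$. Let $\mathcal U_j$ be any basis of
$$\{u:\langle a_1,u\rangle=\dots=\langle a_j,u\rangle=0\}$$
that is orthonormal in the inner product given by $\bar H$. The base-times-height formula for the vectors $\bar H^{-1/2}a_i$ gives
$$\frac{\det(a_1,\dots,a_k)^2}{k!\,\det\bar H}=\prod_{j=0}^{k-1}\frac1{k-j}\sum_{u\in\mathcal U_j}\langle a_{j+1},u\rangle^2.$$
For $u\in\mathcal U_j$ we have $\sum_l\langle a_{j+1,l},u\rangle^2=u^\top H_{j+1}u$, whose mean is $1$. The left side is therefore the density of a probability law $\nu_t$ on the triples $(w_i,w_i',l_i)_{i\le k}$.

Under $\nu_t$, given the first $j$ triples, the next pair of offsets is generated as follows. Choose $u$ uniformly from $\mathcal U_j$, and reweight the Gaussian law of $(w_{j+1},w'_{j+1})$ by $u^\top H_{j+1}u$.

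Suppose $j<k/3$. Choose $\mathcal U_j$ so that at least $k-2j$ of its elements also annihilate $\beta_1,\dots,\beta_j$. These make up at least half of $\mathcal U_j$. For such an element $u$, apply Lemma 2 with
$$U=V(Qt+\cdot),\qquad e=Qu/|u|,\qquad \delta=\tau^2.$$
By (2), $\mathbb Eh\ge12\tau$. Since $|e|\le1/\tau$ and $\theta=\tau^7$, each of the two error terms in Lemma 2 is at most $\tau$. Under the reweighted law, $|\langle\beta_{j+1},u\rangle|\ge\tau^2|u|$ therefore holds with probability at least $1/3$. Thus, conditionally on the past, the event
$$\operatorname{dist}\big(\beta_{j+1},\operatorname{span}(\beta_1,\dots,\beta_j)\big)\ge\tau^2\tag{5}$$
has probability at least $1/6$.

The fraction of the first $\lceil k/3\rceil$ steps satisfying (5) has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/11$. By the matrix determinant lemma, each such step multiplies $\det(I+\lambda\sum\beta_i\beta_i^\top)$ by at least $1+\lambda\tau^4$. No other term decreases the determinant. So $\mathcal S(t)$ holds with $\nu_t$-probability at least $1/11$, regardless of the last $n-k$ pairs.

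Since $n^{-k}\binom nkk!\ge1-k^2/(2n)\ge1/2$, combining (2), (3) and (4) gives
$$\Pr[(1)]\ge\frac14\cdot\frac12\cdot\frac34\cdot\frac1{11}>\frac1{120}.$$

**Step 5: removing the smoothing.** Let $\omega\to0$ along a sequence. By strong convexity, the minimizers converge to $t^*$. Given $\xi$ and the $w_i$, each point $Qt^*+w_i'$ has a density. The original norm is therefore differentiable there almost surely. Subgradients of a convex function are continuous at points of differentiability, so the $\beta_i$ converge almost surely. The conditions in (1) are closed, and the reverse Fatou lemma preserves the probability bound. ∎

### A.1 Proof of the main theorem

We treat arithmetic as exact, apart from the finite differences $\hat g$. Appendix B accounts for rounding. The next two lemmas are proved together by induction on $\kappa$.

**Lemma 3.** *If $V$ is $\kappa$-round, then with probability at least $1-D^{-4}$, ROUND returns a matrix $A$ such that $V\circ A$ is $\min(\kappa,\rho_0)$-round.*

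**Lemma 4.** *SOLVE at accuracy $\varepsilon'$ calls ROUND only with $\kappa\le(2/\varepsilon')^{c_2}$, for an absolute constant $c_2$. If Lemma 3 holds for these calls, SOLVE succeeds with probability at least $9/10$.*

Both lemmas are used only for $\kappa,\,1/\varepsilon'\le\kappa_{\max}:=(2/\varepsilon)^{c_2}$.

*Proof of Lemma 4.* The bound on $\kappa=5/\gamma$ follows from the definition of $\gamma$.

Initially $\mathcal K_\ell$ contains the ball of radius $1/2$ around $p$, and its diameter is always at most $5$. A move shrinks the guaranteed inner radius by a factor $1-1/(2q)$. After a cut, the new body contains $(\mathcal K_\ell+p')/2$, so this radius shrinks by at most half. It therefore stays above
$$\tfrac12\,2^{-s}(1-1/(2q))^{q(s+4)}\ge\gamma.$$
Hence the norm $V$ in step 2 is $5/\gamma$-round.

There are at most $D^2$ iterations. With probability at least $9/10$, every call to ROUND and every use of Fact 3 succeeds. Assume this, and put
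$$S=(\mathcal K_\ell-p)\cap(p-\mathcal K_\ell).$$
Then $|z|/\rho_0\le\|Az\|_S\le|z|$, where $\|\cdot\|_S$ is the norm with unit ball $S$. In particular, $Z$ contains the unit ball.

*Moves.* The vector $v=Az$ lies in $\mathcal K_\ell-p$ and satisfies $\|v\|_S\ge20q$. By convexity, the new $S$ contains
$$(1-1/q)S+[-v,v]/(2q).$$
Let $\pi$ be the $(q-1)$-volume of the projection of the old $S$ along $v$. Every chord of the old $S$ parallel to $v$ has length at most $|v|/(10q)$, so its volume is at most $\pi|v|/(10q)$. The new volume is at least $(1-1/q)^{q-1}\pi|v|/q$. A move thus multiplies $\operatorname{vol}S$ by more than $3$.

A cut divides $\operatorname{vol}S$ by at most $2^q$, and this volume never exceeds $10^q$ times its initial value. The limit of $q(s+4)$ moves is therefore never reached.

*Cuts.* If $Z$ contained a point of norm $40q^2\rho_0$, step 3 would trigger a move. So at a cut, convexity gives $Z=A^{-1}(\mathcal K_\ell-p)$. This set has width at least $2$ in every direction. Additive error $1/2$ in step 5 thus yields $p'_q\le f^*+(\ell-f^*)/4$. Each cut multiplies $\ell-f^*$ by at most $5/8$. After $s$ cuts, the returned point has value at most $\ell\le f^*+\varepsilon'$. ∎

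*Proof of Lemma 3.* Assume $\kappa>\rho_0$. We show that, with probability at least $1-D^{-7}$, the norm $V\circ A$ in step 4 is $\kappa^{1-\alpha/2}$-round. At most $1+(2/\alpha)\ln\log_2\kappa_{\max}\le D^3$ such passes bring the roundness below $\rho_0$. A union bound then gives the lemma.

By John's theorem, there is a matrix $B\preceq I$ with
$$z^\top Bz\le V(z)^2\le d\,z^\top Bz.$$
In any stage $j$, write $\sigma,k,\Lambda$ for $\sigma_j,k_j,\Lambda_j$. For large $c_0$, the parameters satisfy
$$D^3\le\sigma^{-1}\le\kappa^{1/c_0^2},\qquad \Lambda\le\kappa^{1/c_0},\qquad n\le\tau^{-2},\qquad 4dmn\le\sigma^{-10}.\tag{6}$$

**Step 1: the stored gradients are accurate.** The vectors $v_i$ are independent of their anchor, and $\sin\theta\ge1/\kappa$. A pass uses fewer than $\kappa$ offsets. By Fact 2, except with probability $2\kappa^{-4}$, every stored gradient satisfies
$$|\hat g-\nabla V|\le\kappa^{-3}.$$
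This implies $|\langle\hat g,z\rangle|\le2V(z)$, and hence $\hat g\hat g^\top\preceq4dB$. It holds whether or not the recursive calls succeed.

**Step 2: an anchor makes progress.** Let $\mathcal I_j$ be the property that fewer than $k_j$ eigenvalues of $R^{-1}B$ exceed $\sigma_j^2$. Since $R$ only increases, this property persists once it holds.

Call an anchor of stage $j$ *good* if it multiplies $\det R$ by at least $\Lambda^{k/72}$. We claim that, conditionally on any past in which $\mathcal I_j$ fails, the next anchor is good with probability at least $1/2000$.

Let $E$ contain the top $k$ orthonormal eigenvectors of $N^\top BN$. Then $E^\top G$ is a $k\times k$ standard Gaussian matrix. With probability at least $3/4$, each of its columns is at distance at least $1/(4k)$ from the span of the others. In that case its least singular value is at least $1/(4k^{3/2})$. Also $\|G\|_F\le2d$ with probability at least $3/4$. So, with probability at least $1/2$,
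$$|c|\ge V(Pc)\ge\frac{\sigma|c|}{8d^{5/2}}\ge\sigma^2|c|\qquad\text{for all }c.$$

Suppose this holds and the call to ROUND in Algorithm 1 succeeds. By induction, the latter has conditional probability at least $1/2$. Put $Q=\rho PA$. Then
$$|t|\le V(Qt)\le\rho|t|,\qquad |t|\le|\rho At|\le|t|/\tau.$$
The substitution $c=\rho At$ turns $F$ into the objective of Lemma 1, with $M=\tau^3\rho^2A^\top A\preceq\tau I$.

The function $F$ is $2$-Lipschitz on $|c|\le\tau^{-2}$. SOLVE is therefore called at normalized accuracy $\tau^{24}/2$. By (6), the norms it rounds have roundness at most $\sigma^{-97c_2}\le\sqrt\kappa$. Induction and Lemma 4 show that it succeeds with conditional probability at least $1/2$.

Suppose SOLVE succeeds and $|t^*|\le2\sqrt d$. Then $\rho At^*$ lies in the search ball, and strong convexity gives $|y-Qt^*|\le\tau^9$. Condition on everything except the $v_i$. The Gaussian laws of $(y+w_i')_{i\le n}$ and $(Qt^*+w_i')_{i\le n}$ differ in total variation by at most
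$$\frac{\sqrt n\,\tau^9}{2\sin\theta}\le\tau.$$

Apply Lemma 1 with $\lambda=\Lambda\tau^2$, and write $g_i=\nabla V(y+w_i')$. With probability at least $\frac14(\frac1{240}-\tau-2\kappa^{-4})\ge\frac1{2000}$, the new estimates $\hat g_i$ are accurate and
$$\det\Big(I+\Lambda\tau^2\sum_iQ^\top g_ig_i^\top Q\Big)\ge(\Lambda\tau^6)^{k/36}.$$

Now $\tau Q=NX$ for a matrix $X$ with $\|X\|\le1$. Moreover, $\hat g_i\hat g_i^\top\succeq\frac12g_ig_i^\top-\kappa^{-6}I$ and $\Lambda n\kappa^{-6}\le1/2$. It follows that
$$\frac{\det R_{\rm new}}{\det R}\ge\det\Big(I+\Lambda\tau^2\sum_iQ^\top\hat g_i\hat g_i^\top Q\Big)\ge2^{-k}(\Lambda\tau^6)^{k/36}\ge\Lambda^{k/72}.$$
The last step uses $\Lambda\tau^6\ge\Lambda^{3/4}$ and $\Lambda^{1/144}\ge2$. This proves the claim.

**Step 3: few anchors can be good.** Put $k_0=d$ and $\sigma_0=1/\Lambda_1$. Suppose that at the start of stage $j$, at most $k_{j-1}$ of the eigenvalues $\mu_i\le1$ of $R^{-1}B$ exceed $\sigma_{j-1}^2=\Lambda^{-2}$. This is trivial for $j=1$ and follows from $\mathcal I_{j-1}$ otherwise.

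By Step 1 and (6), the entire stage adds at most $\sigma^{-10}\Lambda B$ to $R$. So $\log\det R$ increases by at most
$$\sum_i\log(1+\sigma^{-10}\Lambda\mu_i)\le2k_{j-1}\log\Lambda+\frac{d\sigma^{-10}}{\Lambda}\le3k_{j-1}\log\Lambda.$$
The stage therefore has at most $216k_{j-1}/k_j\le432d^{1/J}$ good anchors.

Count a trial as successful if its anchor is good or $\mathcal I_j$ already holds. By Step 2, the number of successes dominates a $\mathrm{Binomial}(m,1/2000)$ variable. For a suitable $c_1$, it exceeds $432d^{1/J}$ except with probability $D^{-8}$. In that case $\mathcal I_j$ holds at the end of the stage. All stages and Step 1 thus succeed together with probability at least $1-D^{-7}$.

**Step 4: the new roundness.** Since $k_J=1$ and $\sigma_J=1/K$, property $\mathcal I_J$ says $B\preceq K^{-2}R$. In the other direction, Step 1 and (6) give
$$z^\top Rz\le|z|^2+\kappa V(z)^2\le2\kappa^2V(z)^2.$$
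Therefore
$$\frac{|z|}{2\kappa}\le V(Nz)\le\frac{\sqrt d}K|z|.$$
The norm $V\circ A$ is $(2\sqrt d\,\kappa/K)$-round, and $2\sqrt d\,\kappa/K\le\kappa^{1-\alpha/2}$. ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 3 and 4. The dimension does not grow during the recursion, because $k_j+1\le\max(d,2)$.

*Queries.* Let $T(\kappa)\ge1$ be a nondecreasing bound on the number of norm evaluations needed either to run ROUND or to apply its output once. For $\kappa\le\rho_0$ we may take $T(\kappa)=1$.

The quantities $J,m,n,d,b$ are all $\rho_0^{O(1)}$. By Fact 1, evaluating $V\circ P$, $F$ or $V\circ A$ costs $\rho_0^{O(1)}$ evaluations of $V$. A call to SOLVE whose norms are $\kappa'$-round makes $\rho_0^{O(1)}T(\kappa')$ evaluations of its objective. Every ROUND called from within a pass has parameter at most $\kappa^{1-\alpha/2}$. Hence
$$T(\kappa)\le\rho_0^{O(1)}\,T(\kappa^{1-\alpha/2}).$$
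The depth of this recurrence is $O(\alpha^{-1}\log(2+L/\log d))$. The total number of queries is therefore
$$D^{O(\alpha^{-2}\log(2+L/\log d))},$$
which proves part 3.

*Memory.* At any time, the live data belongs to one chain of nested passes. The chain includes completed passes whose output is still in use. Along it, $\log\kappa$ shrinks by a factor $1-\alpha/2$ or better at each pass, so its length is $O(\alpha^{-1}\log D)$.

Each pass holds $Jm$ anchors, $O(d)$ words of work space, and $O(1)$ addresses into the random string. An address has length proportional to the logarithm of the running time. The total is
$$O(\alpha^{-1}\log D)\cdot O\big(Jd^{1/J}\log D\cdot db+\alpha^{-2}\log^2D\big)$$
bits. This proves part 2. ∎

## B Auxiliary results

**Fact 1 (Linear algebra in linear space).** *Suppose $R\succeq I$ is a $d\times d$ matrix with $O(b)$-bit dyadic entries that can be read on demand. There is a matrix $N$ with $NN^\top=R^{-1}$ such that $N$, $N^{-1}$ and their transposes can be applied to precision $2^{-b}$, using $O(db)$ bits and $\mathrm{poly}(d,b)$ reads.*

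*Proof.* After scaling to integers, any minor of $R$ has $O(db)$ bits. The division-free determinant recurrence of Berkowitz (1984) needs only matrix–vector products and $O(d)$ stored ring elements. Run it modulo successive small primes, and accumulate the exact minor by Chinese remaindering.

Let $R=\mathsf L\mathsf L^\top$ be the Cholesky factorization, and let $\Delta_j$ be the $j$th leading principal minor. For $i\ge j$,
$$\mathsf L_{ij}=\frac{\det R[\{1,\dots,j-1,i\},\{1,\dots,j\}]}{\sqrt{\Delta_{j-1}\Delta_j}}.$$
Take $N=\mathsf L^{-\top}=R^{-1}\mathsf L$. Cramer's rule supplies the entries of $R^{-1}$. All products can then be computed one entry at a time. ∎

**Fact 2 (Finite differences).** *Let $V$ be convex and $1$-Lipschitz on $\mathbb R^d$, with $d\le\kappa$. Let $x\sim\mathcal N(x_0,r^2I)$ with $r\ge1/\kappa$. If values are computed to additive error $\kappa^{-15}$, then $|\hat g(x)-\nabla V(x)|\le\kappa^{-3}$ except with probability $2\kappa^{-5}$.*

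*Proof.* Put $h=\kappa^{-10}$. By convexity,
$$0\le\frac{V(x+he_l)-V(x)}h-\partial_lV(x)\le\partial_lV(x+he_l)-\partial_lV(x).$$
The laws of $x$ and $x+he_l$ are within total variation $h/(2r)$, so the right side has mean at most $h/r$. The expected Euclidean error is thus at most $dh/r\le\kappa^{-8}$. Apply Markov's inequality at $\kappa^{-3}/2$. Errors in the values add less than $\kappa^{-3}/2$. ∎

**Fact 3 (Low-accuracy linear optimization).** *Let $Z\subset\mathbb R^q$ be a convex body that contains the unit ball and lies in the ball of radius $r$. For a unit vector $a$, one can find a point of $Z$ maximizing $\langle a,\cdot\rangle$ to error $1/2$, with failure probability $D^{-5}$. This takes $\mathrm{poly}(q,r,D)$ evaluations of the gauge $\varphi_Z$ and $O(q)$ words.*

*Proof.* The function $r(\varphi_Z(z)-1)_+-\langle a,z\rangle$ is convex and $(r+1)$-Lipschitz. The projected random finite-difference method of Nesterov and Spokoiny (2017) minimizes it over the ball of radius $r$ to expected error $\eta$ in $\mathrm{poly}(q,r,1/\eta)$ steps, storing $O(1)$ vectors. Take $\eta=D^{-5}/4$ and apply Markov's inequality. Replacing the output $z$ by $z/\max(1,\varphi_Z(z))$ makes it feasible without increasing the penalized objective. ∎

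**Precision.** Each $R$ is defined by the rounded vectors $\hat g$, so it is an exact dyadic matrix. The norms $V\circ A$ and $V\circ P$ are exact mathematical objects, and only their evaluation is approximate.

Along a chain of passes, the logarithms of the roundness parameters sum to $O(\alpha^{-1}\log\kappa_{\max})$. Applying a matrix of a pass amplifies errors by at most $\kappa^{O(1)}$. The same holds for forming $F$ and rescaling it. In SOLVE, an additive error $\eta$ in the objective causes relative error $O(\eta/\gamma)$ in the gauge, because $\mathcal K_\ell$ contains the $\gamma$-ball around $p$.

All errors are therefore at most $2^{-b}(D\kappa_{\max})^{O(1/\alpha)}$. A suitable constant in the definition of $b$ makes them smaller than any prescribed fixed power of $1/(\rho_0\kappa_{\max})$. This meets the requirements of Facts 2 and 3 and is absorbed by the slack in the inequalities above. Points that must be feasible are shrunk slightly toward the current center before rounding.

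Gaussian variables are generated to word precision from fixed positions of the random string. The event that a Gaussian offset in a pass has norm above $\kappa$ has probability $e^{-\Omega(\kappa)}$ and is absorbed in the failure bounds. Every loop has a fixed maximum length, and a routine that meets an overflow or a division by zero returns zero. The memory and query bounds therefore hold on every run, including runs in which a subroutine's input promise fails.
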